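# Approximate moments of the generalised empirical likelihood-based kernel density estimator: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oryshchenko and Smith (2013) derive the order $1/n$ changes in bias, variance and mean integrated squared error caused by weighting a kernel density estimator with generalised empirical likelihood probabilities. This paper gives a short proof, under their assumptions and for a bounded kernel, that avoids solving for the parameter estimator or the Lagrange multiplier to second order. As in the original derivation, moments are those of a second-order stochastic expansion, since exact moments need not exist. The original remainders are recovered if $n\det(H)^{1/2}\operatorname{tr}(H)$ is bounded away from zero, where $H$ is the bandwidth matrix. For smaller bandwidths the remainders for the variance and the mean integrated squared error are shown to require a correction.

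**Keywords:** implied probabilities, moment conditions, Nagar approximation, orthogonality.

**JEL Classification:** C14

**AMS subject classification:** 62G07, 62G20

## 1 Introduction

A kernel density estimator can be made to exploit moment restrictions by changing the weights attached to the observations. Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^d$, with density $f$, and let

$$\operatorname{E}[g(X;\beta_0)]=0, \tag{1}$$

where $g$ is a known function with values in $\mathbb R^q$, $\beta_0\in\mathscr B\subset\mathbb R^p$ and $p\le q$. Chen (1997) uses empirical likelihood weights when $\beta_0$ is known. Oryshchenko and Smith (2013, Theorem 1), henceforth OS, allow $\beta_0$ to be estimated by any generalised empirical likelihood (GEL) method. They find that reweighting adds a bias of order $1/n$ and lowers the variance by an amount of order $1/n$ common to the whole GEL class.

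The proof in OS solves the estimating equations to second order and substitutes the solution into the weights. It then evaluates thirteen expectations for the bias and revisits the expansion for the variance. Oryshchenko and Smith (2019, Theorems 3.1 and 3.3) treat densities of generalised residuals, with remainders $o(n^{-1})$. Their results draw on the second-order GEL theory of Newey and Smith (2004), henceforth NS.

The proof given here needs only the first-order behaviour of GEL. Both GEL first-order conditions say that a weighted average is exactly zero, so linear combinations of them can be subtracted from the density estimator without changing it. For one such combination, the expected derivative with respect to every estimated parameter vanishes. The bias then follows from two short expectations, and the variance from the orthogonality of a sample mean and a degenerate U-statistic.

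The ingredients are familiar. Subtracting a regression on the constraints is standard for calibration estimators (Deville and Särndal, 1992) and for efficient estimation of expectations (Brown and Newey, 1998; Antoine, Bonnal, and Renault, 2007). The vanishing derivative is the orthogonality of Neyman (1959), and the variance decomposition is that of Hoeffding (1948). The contribution is to combine them through an exact identity which delivers the second-order terms.

The statement in OS needs two qualifications, and examples show that it is false without them. First, its moments are approximate moments in the sense of Nagar (1959), which is how OS compute them. Second, its remainders for the variance and the mean integrated squared error (MISE) omit a term of order $n^{-2}\det(H)^{-1/2}$. This term matters only for bandwidths far below the optimal one.

Sections 2 and 3 list the assumptions, section 4 states the result, and section 5 concludes. Proofs are collected in the Supplement. The symbols $\mathscr D$ and $\mathscr H$ denote first and second derivatives, a bar denotes a sample mean, $*$ is convolution, and $R(K)=\int K^2$.

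## 2 Rosenblatt–Parzen kernel density estimator

For a positive definite bandwidth matrix $H=H_n$, put $K_H(z)=\det(H)^{-1/2}K(H^{-1/2}z)$. The unweighted estimator is $\hat f(x)=n^{-1}\sum_iK_H(x-X_i)$. The three assumptions below are those of OS. We make explicit the usual convention that a kernel is bounded and that its moment integrals converge absolutely. It need not be symmetric or non-negative.

**Assumption 1** (a) The kernel satisfies $\int K=1$, $\int zK(z)dz=0$ and $\int zz^\top K(z)dz=\mu_2(K)I_d$; (b) $H\to0$ and $n\det(H)^{1/2}\to\infty$; (c) $\mathscr H_xf$ is continuous, bounded and square integrable.

**Assumption 2** For each $\beta$ in a ball $\mathrm B_r(\beta_0)$, $\mathscr H_xg(\cdot;\beta)$ is continuous, bounded and square integrable.

## 3 Generalised empirical likelihood

Let $\rho$ be concave on an open interval $\mathscr V\ni0$, with $\rho^{(1)}(0)=\rho^{(2)}(0)=-1$. Write $g_i(\beta)=g(X_i;\beta)$ and

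$$P_n(\lambda,\beta)=n^{-1}\sum_i\rho(\lambda^\top g_i(\beta))-\rho(0),$$

defined when every $\lambda^\top g_i(\beta)$ lies in $\mathscr V$. The estimator $\hat\beta$ minimises $\sup_\lambda P_n(\lambda,\beta)$ over $\mathscr B$, and $\hat\lambda$ maximises $P_n(\cdot,\hat\beta)$. The implied probabilities are

$$\hat\pi_i=\frac{w_i}{n\bar w},\qquad w_i=-\rho^{(1)}(\hat\lambda^\top g_i(\hat\beta)).$$

When $\beta_0$ is known it takes the place of $\hat\beta$. The choice $\rho(v)=-v-v^2/2$ gives the continuously updating estimator (CUE).

Put $g_i=g_i(\beta_0)$, $G_i(\beta)=\mathscr D_\beta g_i(\beta)$, $G_i=G_i(\beta_0)$, $\Omega=\operatorname E[g_1g_1^\top]$ and $G=\operatorname E G_1$.

**Assumption 3** (a) $\mathscr B$ is compact, and the only root of (1) is the interior point $\beta_0$; (b) $g_1(\cdot)$ is almost surely continuous and $\operatorname E\sup_{\mathscr B}\|g_1(\beta)\|^2<\infty$; (c) $\Omega$ is nonsingular; (d) the suprema over $\mathrm B_r(\beta_0)$ of $\|g_1(\beta)\|^6$, $\|G_1(\beta)\|^2$ and $\|\mathscr H_\beta g_1(\beta)\|^2$ are integrable, and on this ball $\|\mathscr H_\beta g_i(\beta)-\mathscr H_\beta g_i(\beta_0)\|\le L_i\|\beta-\beta_0\|$, where $L_i=L(X_i)$ is integrable; (e) $\operatorname{rank}G=p$; (f) $\rho$ has a Lipschitz fourth derivative near zero.

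## 4 GEL-based KDE

The GEL-based kernel density estimator (GELKDE) is

$$\tilde f_\rho(x)=\sum_i\hat\pi_iK_H(x-X_i).$$

### 4.1 Bias and variance

OS discard the remainder of a stochastic expansion before taking expectations. The following definition makes this procedure precise. For fixed $x$ and $H$, a *second-order expansion* of $\tilde f_\rho(x)$ is a statistic

$$f^\circ_\rho(x)=m_0+n^{-1}m_1+n^{-1}\sum_i\psi(X_i)+n^{-2}\sum_{i\ne j}u(X_i,X_j) \tag{2}$$

with $\tilde f_\rho(x)-f_\rho^\circ(x)=o_p(n^{-1})$. Here $m_0,m_1,\psi,u$ do not depend on $n$, $\psi$ and $u$ are square integrable, $u$ is symmetric, and $\operatorname E\psi(X)=\operatorname Eu(y,X)=0$. The *approximate moments* of $\tilde f_\rho$ are the exact moments of $f^\circ_\rho$, evaluated at $H=H_n$.

There is at most one such expansion. In the difference of two of them, $m_0$ and $\psi$ must vanish by the central limit theorem. Then $m_1$ and $u$ vanish as well, since $n^{-1}\sum_{i\ne j}u(X_i,X_j)$ has a limit law with mean zero and variance $2\operatorname Eu^2$ (Serfling, 1980, sec. 5.5.2).

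Let $\Gamma_i$ be the $q\times p^2$ matrix whose rows are the vectorised $\beta$-Hessians of the components of $g_i(\beta)$ at $\beta_0$. Define $k_\rho=1+\rho^{(3)}(0)/2$ and

$$\Sigma=(G^\top\Omega^{-1}G)^{-1},\qquad Q=\Sigma G^\top\Omega^{-1},\qquad P=\Omega^{-1}-\Omega^{-1}GQ,$$

$$\Psi=\operatorname E[(g_1g_1^\top)\otimes g_1^\top],\qquad T=\operatorname E[g_1^\top\otimes G_1],\qquad\Gamma=\operatorname E\Gamma_1.$$

With $g(x)=g(x;\beta_0)$, set

$$\begin{aligned}B_1(x)&=-g(x)^\top Pg(x)+\operatorname{vec}(P)^\top\Psi^\top Pg(x)+q-p,\\ B_2(x)&=\big[T\operatorname{vec}(Q)-\tfrac12\Gamma\operatorname{vec}(\Sigma)\big]^\top Pg(x).\end{aligned}$$

**Theorem 1** *Under Assumptions 1–3 the expansion $f^\circ_\rho$ exists, and along $H=H_n$ the $L^2(\mathbb R^d)$ norm of $\tilde f_\rho-f^\circ_\rho$ is $o_p(n^{-1})$. Let $r_n=n^{-1}\operatorname{tr}(H)+n^{-2}\det(H)^{-1/2}$. For every $x$,*

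$$\operatorname Ef^\circ_\rho(x)=\operatorname E\hat f(x)+n^{-1}\big(k_\rho B_1(x)+B_2(x)\big)f(x)+O(n^{-1}\operatorname{tr}(H)), \tag{3}$$

$$\operatorname{Var}f^\circ_\rho(x)=\operatorname{Var}\hat f(x)-n^{-1}g(x)^\top Pg(x)f^2(x)+O(r_n). \tag{4}$$

*Moreover, with $C_{ivar}=\int g^\top Pg\,f^2$,*

$$\operatorname{MISE}f^\circ_\rho=\operatorname{MISE}\hat f-n^{-1}C_{ivar}+O(r_n). \tag{5}$$

*If $n\det(H)^{1/2}\operatorname{tr}(H)$ is bounded away from zero, all three remainders are $O(n^{-1}\operatorname{tr}(H))$. For known $\beta_0$ the same conclusions hold with $p=0$, $P=\Omega^{-1}$ and $B_2=0$.* □

Equations (3)–(5) correspond to (11)–(13) of OS. Assumption 1(b) always gives $r_n=o(n^{-1})$. For $H=h^2I_d$, the condition for the original remainders is that $nh^{d+2}$ stay away from zero. At the optimal rate $h\sim n^{-1/(d+4)}$ this quantity diverges.

### 4.2 Necessity of the qualifications

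In both examples $d=q=1$, $\beta_0$ is known, $f$ and $K$ are standard normal, $H=h^2$, and CUE weights are used. Assumptions 1–3 hold whenever $h\to0$ and $nh\to\infty$.

**Example 1** If $g(y)=\tanh(y^3)$, then $\operatorname E|\tilde f_\rho(x)|=\infty$ for all $n\ge2$, $h>0$ and $x$. Hence the theorem cannot be a statement about exact moments. □

**Example 2** Let $g(y)=y$, $nh\to\infty$ and $nh^3\to0$. Then (4), at any $x\neq0$, and (5) are false with remainder $O(n^{-1}h^2)$. The exact MISE is finite here, and that remainder fails for it too. □

The omitted term comes from the diagonal terms of the double sums in section 1.3.2 of the Supplement to OS. They are counted there as $O(n^{-2})$, although they contain $K_H^2$.

## 5 Conclusions

The approximate moments of GELKDE can be found without a second-order solution of the GEL equations. The argument also explains the form of the result. The variance reduction is that achieved by the control variate $Pg$, which does not involve $\rho$. The function $-B_1$ is the residual from regressing $g^\top Pg$ on a constant and the same control variate.

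---

# Supplement

## 1 Proof of Theorem 1

Write $\lambda=\hat\lambda$ and $\delta=\hat\beta-\beta_0$ from section 1.2 onwards, and stack them as $\theta$. Let $\|Y\|_2=(\operatorname E\|Y\|^2)^{1/2}$, and let $\lesssim$ denote inequality up to a constant. In expressions indexed by $i$, each $O_p$ factor is uniform in $i$. The definitions give

$$PG=0,\qquad QG=I_p,\qquad P\Omega+Q^\top G^\top=I_q,\qquad Q\Omega=\Sigma G^\top. \tag{S1}$$

In particular $P\Omega P=P$, and

$$z_i=-\begin{bmatrix}Pg_i\\Qg_i\end{bmatrix}\quad\text{has mean zero and variance}\quad\begin{bmatrix}P&0\\0&\Sigma\end{bmatrix}.$$

For known $\beta_0$, delete $\delta$, all $\beta$-derivatives and the second equation in (S2), and put $P=\Omega^{-1}$, $Q=0$, $p=0$. Nothing else changes.

### 1.1 Consistency of GEL

The first lemma is standard (NS, Theorems 3.1 and 3.2; see Guggenberger and Smith, 2005, for the moment condition). The argument of NS is included for completeness.

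**Lemma 1.** *Both $\hat\lambda$ and $\hat\beta-\beta_0$ are $O_p(n^{-1/2})$, and with probability approaching one*

$$\sum_iw_ig_i(\hat\beta)=0,\qquad\sum_iw_iG_i(\hat\beta)^\top\hat\lambda=0. \tag{S2}$$

*Proof.* The maximum of $n$ identically distributed square integrable variables is $o_p(n^{1/2})$. So for each fixed $\kappa$, uniformly over $\beta\in\mathscr B$ and $\|\lambda\|\le\kappa n^{-1/2}$,

$$P_n(\lambda,\beta)=-\lambda^\top\bar g(\beta)-\tfrac12\lambda^\top\hat\Omega(\beta)\lambda+o_p(n^{-1}),$$

where $\hat\Omega(\beta)=n^{-1}\sum_ig_i(\beta)g_i(\beta)^\top$. By Assumption 3(a),(b), $\bar g(\beta)$ and $\hat\Omega(\beta)$ converge uniformly to their continuous expectations.

Suppose $\beta_n\to_p\beta_0$ and $\bar g(\beta_n)=O_p(n^{-1/2})$. For large $\kappa$, with probability close to one, $P_n(\cdot,\beta_n)$ is negative on the sphere of radius $\kappa n^{-1/2}$ and has a negative definite Hessian inside it. It is concave and vanishes at zero, so its unique maximiser lies inside the sphere and its maximum is $O_p(n^{-1})$.

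Apply this with $\beta_n=\beta_0$, and evaluate $P_n(\cdot,\hat\beta)$ at the vector of length $n^{-1/2}$ opposite to $\bar g(\hat\beta)$:

$$n^{-1/2}\|\bar g(\hat\beta)\|-O_p(n^{-1})\le\sup_\lambda P_n(\lambda,\hat\beta)\le\sup_\lambda P_n(\lambda,\beta_0)=O_p(n^{-1}).$$

Thus $\bar g(\hat\beta)=O_p(n^{-1/2})$, and identification gives $\hat\beta\to_p\beta_0$. The rate for $\hat\beta$ follows from $\bar g(\hat\beta)-\bar g(\beta_0)=(G+o_p(1))(\hat\beta-\beta_0)$. Taking $\beta_n=\hat\beta$ gives the rate for $\hat\lambda$ and the first equation in (S2). By the implicit function theorem and concavity, the inner maximiser is differentiable in $\beta$ near $\hat\beta$. Differentiating the maximum at its interior minimiser $\hat\beta$ gives the second equation. ■

### 1.2 GEL expansions

#### 1.2.1 First order conditions

Let $M_i$ be the supremum of $\|G_i(\beta)\|+\|\mathscr H_\beta g_i(\beta)\|$ over $\mathrm B_r(\beta_0)$, and put $e_i=1+\|g_i\|^2+M_i$. Then $\operatorname Ee_1^2<\infty$, and $v_i=\lambda^\top g_i(\hat\beta)$ satisfies

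$$v_i=\lambda^\top g_i+O_p(n^{-1})M_i=\lambda^\top g_i+\lambda^\top G_i\delta+O_p(n^{-3/2})M_i.$$

Since $\max_iM_i=o_p(n^{1/2})$, we have $v_i=O_p(n^{-1/2})(1+\|g_i\|)$, which is $o_p(1)$ uniformly in $i$. Now $-\rho^{(1)}(v)=1+v+(1-k_\rho)v^2+O(|v|^3)$, so

$$\begin{aligned}w_i&=1+\lambda^\top g_i+O_p(n^{-1})e_i\\&=1+\lambda^\top g_i+\lambda^\top G_i\delta+(1-k_\rho)(\lambda^\top g_i)^2+O_p(n^{-3/2})(1+\|g_i\|)e_i.\end{aligned} \tag{S3}$$

Insert the first line in (S2), noting that $\hat\Omega(\beta_0)-\Omega$ and $\bar G-G$ are $O_p(n^{-1/2})$. This gives $\bar g+\Omega\lambda+G\delta=O_p(n^{-1})$ and $G^\top\lambda=O_p(n^{-1})$. Multiplying the former by $P$ and by $Q$, and using (S1), yields the first of

$$\theta=\bar z+O_p(n^{-1}),\qquad\bar w=1+O_p(n^{-1}). \tag{S4}$$

The second is the sample mean of the first line of (S3).

#### 1.2.2 Weighted averages

Put $b=k_\rho B_1+B_2$ and $\tau_n=\|n^{-1}\sum_ig_i^\top\otimes G_i-T\|$. By the law of large numbers, $\tau_n=o_p(1)$.

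**Lemma 2.** *Let $\varphi_i=\varphi(X_i)$, where $\varphi$ may depend on $n$ and $s=\|e_1\varphi_1\|_2<\infty$. Put $c=\operatorname E[g_1\varphi_1]$ and $\psi_i=\varphi_i-\operatorname E\varphi_1-c^\top Pg_i$. Then*

$$\sum_i\hat\pi_i\varphi_i=\operatorname E\varphi_1+n^{-1}\operatorname E[b(X_1)\varphi_1]+\bar\psi+U+O_p\big(n^{-3/2}s+n^{-1}\tau_n\|c\|\big), \tag{S5}$$

*where $U=n^{-2}\sum_{i\ne j}\alpha_i^\top z_j$. Here $\alpha_i$ is a function of $X_i$ with mean zero, it is linear in $\varphi$, and $\|\alpha_1\|_2\lesssim\|(1+\|g_1\|)\varphi_1\|_2$. The same holds, in norm, if $\varphi$ takes values in $L^2(\mathbb R^d)$.*

*Proof. Step 1: an exact identity.* Put $t_i=P(g_i(\hat\beta)-g_i)+Q^\top G_i(\hat\beta)^\top\lambda$. Subtracting $c^\top P$ times the first equation in (S2), and $c^\top Q^\top$ times the second, gives

$$\sum_i\hat\pi_i\varphi_i-\operatorname E\varphi_1=\frac1{n\bar w}\sum_iw_i(\psi_i-c^\top t_i). \tag{S6}$$

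*Step 2: Taylor expansion.* By Assumption 3(d),

$$c^\top t_i=c^\top PG_i\delta+\lambda^\top G_iQc+\tfrac12c^\top P\Gamma_i(\delta\otimes\delta)+\lambda^\top\Gamma_i(Qc\otimes\delta)+O_p(n^{-3/2})\|c\|L_i.$$

Also $t_i=O_p(n^{-1/2})M_i$, and $t_i$ differs from its linear part by $O_p(n^{-1})M_i$. Multiply $\psi_i$ by the second line of (S3), and $c^\top t_i$ by the first:

$$w_i(\psi_i-c^\top t_i)=\psi_i+a_i^\top\theta+\theta^\top A_i\theta+O_p(n^{-3/2})\xi_i,$$

where $\xi_i=(1+\|g_i\|)e_i|\psi_i|+\|c\|(e_i^2+L_i)$ and

$$\begin{aligned}a_i^\top\theta&=\lambda^\top(g_i\psi_i-G_iQc)-c^\top PG_i\delta,\\ \theta^\top A_i\theta&=(1-k_\rho)(\lambda^\top g_i)^2\psi_i-(\lambda^\top g_i)\lambda^\top G_iQc-\tfrac12c^\top P\Gamma_i(\delta\otimes\delta)+\lambda^\top N_i\delta,\end{aligned}$$

with $N_i=G_i\psi_i-g_ic^\top PG_i-\Gamma_i(Qc\otimes I_p)$. By (S1), $\operatorname E[g_1\psi_1]=(I_q-\Omega P)c=GQc$ and $PG=0$. Therefore

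$$\operatorname Ea_1=0.$$

This is why the first-order approximation (S4) will suffice.

*Step 3: replacing $\theta$ by $\bar z$.* By the Cauchy–Schwarz inequality, $|\operatorname E\varphi_1|$, $\|c\|$ and $\|\operatorname EA_1\|$ are $\lesssim\|\varphi_1\|_2$. Likewise $\|a_1\|_2$ and $\operatorname E\xi_1$ are $\lesssim\|(1+\|g_1\|)\varphi_1\|_2\lesssim s$. Hence $\bar\xi=O_p(s)$, while $\bar\psi$ and $\bar a$ are $O_p(n^{-1/2}s)$.

Put $\alpha_i=a_i+(\operatorname EA_1)z_i$, which has the stated properties. Each entry of $A_i$, and also $\alpha_i^\top z_i$, is a sum of two parts. One has $\|\cdot\|_2$ norm $\lesssim s$, because $\operatorname E\|g_1\|^6$ and $\operatorname EM_1^2$ are finite. The other is a linear combination of entries of $g_i^\top\otimes G_i$ with non-random coefficients $\lesssim\|c\|$. So the sample means of $A_i$ and $\alpha_i^\top z_i$ differ from their expectations by $O_p(n^{-1/2}s+\tau_n\|c\|)$.

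By (S4), up to the remainder in (S5), the right side of (S6) is therefore

$$\bar\psi+\bar a^\top\bar z+\bar z^\top(\operatorname EA_1)\bar z=\bar\psi+\bar\alpha^\top\bar z=\bar\psi+U+n^{-2}\sum_i\alpha_i^\top z_i,$$

and the last term may be replaced by $n^{-1}\operatorname E[\alpha_1^\top z_1]$.

*Step 4: the constant.* The variance of $z_1$ is block diagonal, so $N_1$ contributes nothing, and

$$\begin{aligned}\operatorname E[a_1^\top z_1]&=-\operatorname E[g_1^\top Pg_1\psi_1]+\operatorname E[g_1^\top PG_1]Qc+c^\top P\operatorname E[G_1Qg_1],\\ \operatorname E[z_1^\top(\operatorname EA_1)z_1]&=(1-k_\rho)\operatorname E[g_1^\top Pg_1\psi_1]-\operatorname E[g_1^\top PG_1]Qc-\tfrac12c^\top P\Gamma\operatorname{vec}(\Sigma).\end{aligned}$$

Add these and use $\operatorname E[G_1Qg_1]=T\operatorname{vec}(Q)$ to obtain

$$\operatorname E[\alpha_1^\top z_1]=-k_\rho\operatorname E[g_1^\top Pg_1\psi_1]+\operatorname E[B_2(X_1)\varphi_1].$$

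Since $\operatorname E[g_1^\top Pg_1]=q-p$ and $\operatorname E[g_1g_1^\top Pg_1]=\Psi\operatorname{vec}(P)$, the definition of $\psi_1$ gives $-\operatorname E[g_1^\top Pg_1\psi_1]=\operatorname E[B_1(X_1)\varphi_1]$. This proves (S5).

Every term involving $\varphi$ is linear in it. The bounds use only the triangle, Cauchy–Schwarz and Markov inequalities and $\|\bar Y-\operatorname EY\|_2^2\le\|Y\|_2^2/n$. They therefore hold unchanged for $\varphi$ with values in $L^2(\mathbb R^d)$. ■

### 1.3 GELKDE

It remains to take $\varphi(y)=K_H(x-y)$ and let $H\to0$. The next lemma checks that the assumptions justify the usual kernel approximations.

**Lemma 3.** *The density $f$ is bounded, and each component $\gamma$ of $g(\cdot;\beta_0)$ satisfies (a) $\gamma^2(y)f(y)\lesssim1+\|y\|^2$ and (b) $\nabla(\gamma f)\in L^2(\mathbb R^d)$.*

*Proof.* Let $\ell>0$ bound the operator norms of the Hessians of $f$ and $\gamma$. Minimising the Taylor upper bound for $f\ge0$ gives the inequality $\|\nabla f\|^2\le2\ell f$ of Glaeser (1963). So $\sqrt f$ is Lipschitz with constant $\sqrt{\ell/2}$, and $f\ge f(y)/4$ on the ball about $y$ of radius $\sqrt{f(y)/(2\ell)}$. As $\int f=1$, $f$ is bounded.

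(a) On half of that ball the linear Taylor term does not reduce $|\gamma|$, so there $|\gamma|\ge|\gamma(y)|-f(y)/4$. Integrating $(|\gamma|+f)^6f$ over this half gives $|\gamma(y)|^6f(y)^{1+d/2}\lesssim1$. Hence $\gamma^2f\lesssim(1+|\gamma|)^{(2d-8)/(d+2)}$, which settles $d\le4$.

For $d>4$, note that the Hessian of $\gamma$ lies in $L^2\cap L^\infty\subset L^{d+1}$. By Morrey's inequality (Evans, 2010, sec. 5.6.2), a $C^1$ function with gradient in $L^{d+1}(\mathbb R^d)$ is Hölder with exponent $1/(d+1)$. Applied to $\nabla\gamma$, this gives $|\gamma(y)|\lesssim(1+\|y\|)^{(d+2)/(d+1)}$, and (a) follows.

(b) Since $f^2+\|\nabla f\|^2\lesssim f$, both $\gamma f$ and $\gamma\nabla f$ are square integrable. Let $\chi$ be smooth with compact support, $0\le\chi\le1$ and $\|\nabla\chi\|\le1$. Integration by parts gives

$$I^2:=\int\chi^2f^2\|\nabla\gamma\|^2=-\int\chi^2f^2\gamma\Delta\gamma-2\int(\chi f\nabla\gamma)^\top\gamma\nabla(\chi f)\lesssim1+I.$$

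Thus $I$ is bounded independently of $\chi$, and letting $\chi\to1$ shows that $f\nabla\gamma\in L^2$. ■

For fixed $x$ and $H$, $\varphi$ is bounded, so the remainder in (S5) is $o_p(n^{-1})$. Symmetrising the summand of $U$ puts the other terms in the form (2). Hence

$$f^\circ_\rho(x)=\operatorname E\hat f(x)+n^{-1}(K_H*bf)(x)+\bar\psi+U,\qquad c=(K_H*gf)(x). \tag{S7}$$

Next take $\varphi(y)=K_H(\cdot-y)\in L^2(\mathbb R^d)$. Then $s^2=R(K)\det(H)^{-1/2}\operatorname Ee_1^2=o(n)$ and $\|c\|\le\|K\|_{L^1}\|gf\|_{L^2}$. So Lemma 2 gives $\|\tilde f_\rho-f^\circ_\rho\|_{L^2}=o_p(n^{-1})$ along $H=H_n$.

#### 1.3.1 Expectation

If $F$ is $C^2$ and $|F(y)|\lesssim1+\|y\|^2$, then for fixed $x$ we have $|F(x-t)-F(x)+\nabla F(x)^\top t|\lesssim\|t\|^2$ for all $t$. Since $\int\|t\|^2|K_H(t)|dt\lesssim\operatorname{tr}(H)$,

$$(K_H*F)(x)=F(x)+O(\operatorname{tr}(H)). \tag{S8}$$

By Lemma 3(a) this applies to $bf$ and to the components of $gf$. For $F=f$ it is uniform in $x$, because $\mathscr H_xf$ is bounded. As $\bar\psi$ and $U$ have mean zero, (S7) gives (3).

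#### 1.3.2 Variance

The vectors $\alpha_i$ and $z_j$ are centred, so $U$ is uncorrelated with $\bar\psi$. Also $\operatorname E\psi_1^2=\operatorname{Var}\varphi_1-c^\top Pc$, because $P\Omega P=P$. Hence, exactly,

$$\operatorname{Var}f^\circ_\rho(x)=\operatorname{Var}\hat f(x)-n^{-1}c^\top Pc+\operatorname EU^2. \tag{S9}$$

Two summands of $U$ are uncorrelated unless they have the same pair of indices. Thus

$$\operatorname EU^2\le2n^{-2}\|\alpha_1\|_2^2\|z_1\|_2^2\lesssim n^{-2}\big(K_H^2*(1+\|g\|^2)f\big)(x). \tag{S10}$$

By Lemma 3(a) and $\int(1+\|z\|^2)K^2(z)dz<\infty$, this is $O(n^{-2}\det(H)^{-1/2})$. By (S8), $c=g(x)f(x)+O(\operatorname{tr}(H))$. This proves (4).

#### 1.3.3 Mean integrated squared error

The integral of (S10) over $x$ is $O(n^{-2}\det(H)^{-1/2})$. Put $F=P^{1/2}gf$, so that $c^\top Pc=\|(K_H*F)(x)\|^2$. Expanding the square gives

$$C_{ivar}-\int c^\top Pc\,dx=\frac12\iint K_H(t)K_H(t')\,\|F(\cdot-t)-F(\cdot-t')\|_{L^2}^2\,dt\,dt'.$$

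By Lemma 3(b) the squared norm is $\lesssim\|t-t'\|^2$, so the right side is $O(\operatorname{tr}(H))$.

By (S7), the integrated squared bias of $f^\circ_\rho$ exceeds that of $\hat f$ by

$$2n^{-1}\int(K_H*f-f)(K_H*bf)+n^{-2}\int(K_H*bf)^2.$$

Here $bf\in L^1\cap L^2$, since $f$ is bounded and $\operatorname Eb^2(X)<\infty$. Young's inequality and the uniform version of (S8) bound the display by $O(n^{-1}\operatorname{tr}(H)+n^{-2})$. Adding the integral of (S9) proves (5). The last claims of the theorem follow from the definition of $r_n$ and the convention for known $\beta_0$. ■

## 2 Example 1

For a scalar moment function and known $\beta_0$, the CUE probabilities are

$$\hat\pi_i=n^{-1}-\bar g(g_i-\bar g)/S,\qquad S=\sum_j(g_j-\bar g)^2.$$

So $\hat f(x)-\tilde f_\rho(x)$ equals $\bar g$ times the least squares slope of $\varphi_i=K_H(x-X_i)$ on $g_i$. This slope is a convex combination of the quotients $(\varphi_i-\varphi_j)/(g_i-g_j)$.

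Fix $n$, $h$ and $x$, and suppose all observations lie in $[t,t+1]$ with $t$ large. By Cauchy's mean value theorem each quotient equals $\varphi'(y)/g'(y)$ for some $y\in[t,t+1]$. Since $0<g'(y)\le12y^2e^{-2y^3}$ and $\varphi$ is Gaussian, each quotient is below $-e^{t^3}$. Also $\bar g\ge1/2$. The event has probability at least $e^{-Ct^2}$ for a constant $C$, and $\hat f(x)$ is bounded. Letting $t\to\infty$ gives $\operatorname E|\tilde f_\rho(x)|=\infty$.

## 3 Example 2

Here $k_\rho=1$, $A_i=0$, $\alpha_i=X_i\psi_i$ and $z_i=-X_i$. Hence $\operatorname EU^2\ge(n-1)n^{-3}\operatorname E[X_1^2\psi_1^2]$, and $h\operatorname E[X_1^2\psi_1^2]\to R(K)x^2f(x)$. For $x\ne0$, the term $\operatorname EU^2$ in (S9) is thus of order at least $n^{-2}h^{-1}$, and by Fatou's lemma so is its integral. This dominates $n^{-1}h^2$ when $nh^3\to0$.

For the exact MISE, let $\mathrm i=\sqrt{-1}$ and

$$W(t)=S^{-1}\sum_j(X_j-\bar X)e^{\mathrm it(X_j-\bar X)}.$$

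Then $|W(t)|\le|t|$, and the Fourier transform of $\tilde f_\rho-\hat f$ is $-e^{-h^2t^2/2}\bar Xe^{\mathrm it\bar X}W(t)$. Since $\bar X$ is independent of the centred sample, Parseval's identity shows that $D(h)=\operatorname{MISE}\tilde f_\rho-\operatorname{MISE}\hat f$ equals

$$\frac1{2\pi n}\int e^{-h^2t^2}\operatorname E|W(t)|^2dt+\frac1\pi\int e^{-(1+h^2)t^2/2}\operatorname E[\bar Xe^{\mathrm it\bar X}]\operatorname EW(t)\,dt.$$

As $|\operatorname E[\bar Xe^{\mathrm it\bar X}]|\le|t|/n$, the second term changes by $O(n^{-1}h^2)$ when $h$ is doubled.

Along any sequence $t\ge1/h$, the mean of $n^{-1/2}\sum_jX_je^{\mathrm itX_j}$ tends to zero, because eventually $1/h\ge n^{1/3}$. Lyapunov's theorem then shows that this sum is asymptotically standard complex normal. Also $n^{1/2}\bar X\cdot n^{-1}\sum_je^{\mathrm itX_j}\to_p0$ and $S/n\to_p1$. Hence $\liminf n\operatorname E|W(t)|^2\ge1$, uniformly in $t\ge1/h$.

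Keeping only $1/h\le t\le2/h$ in the difference of the first terms gives, for some $\eta>0$,

$$D(h)-D(2h)\ge\eta\,n^{-2}h^{-1}-O(n^{-1}h^2).$$

When $nh^3\to0$, the formula $D=-n^{-1}C_{ivar}+O(n^{-1}h^2)$ therefore cannot hold for both bandwidth sequences $h$ and $2h$.
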